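# How Much Rank Does Each Layer Need? A Half-rank Law for Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series Transformers can be pretrained with attention heads of very low rank, but existing theory does not say how much rank a layer needs once all other weights may adapt. We answer this question exactly for a family of forecasting tasks in which past values are looked up at data-dependent lags, with arbitrary dependencies among the lookups. A softmax head of query–key rank $r$ is worth $\lfloor r/2\rfloor$ lookups. A causal Transformer with prescribed ranks solves a task at constant width if and only if the lookups can be scheduled on its layers with these capacities. If the layers are overloaded by a factor $\lambda>1$, then every model of width at most $L^{1-1/\lambda-\delta}$, where $L$ is the context length, is asymptotically no better than a constant forecast. This exponent is optimal whenever $\lambda$ is an integer. The lower bound is unconditional and holds at every fixed depth. It allows arbitrary preprocessing of the history, and arbitrary feed-forward maps with Lipschitz constants up to $\exp(L^{o(1)})$. As a consequence, we determine exactly when one rank schedule can replace another on these tasks.

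## 1 Introduction

Low-rank attention makes time series foundation models (TSFMs) much cheaper. Yu et al. (2025) showed that embedded time series have rapidly decaying singular values, that attention on such inputs is compressible, and that ranks tend to grow with depth. They call the last effect the *flow-of-ranks*. It led them to pretrain Chronos with rank $\lceil \tilde d_0(1+\ell)^\alpha\rceil$ in layer $\ell$, with $\tilde d_0$ as small as $3$.

Their theory concerns the approximation of given weights. In particular, its lower bounds replace one value matrix and hold everything else fixed. Their experiments show that retraining goes much further: truncation preserves accuracy down to about $24\%$ of the original attention size, whereas pretraining reaches $7.5\%$. A retrained model can move work to other heads, other layers, or its feed-forward blocks. A designer therefore faces a different question. *Which assignments of ranks to heads and layers suffice for a task, and how much width does it take to make up for an insufficient one?*

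We study this question for *lookup tasks*, in which a forecast is assembled from several past values and the lag of one may depend on the values of others. Our contributions are as follows.

1. **The half-rank law.** Give each layer $\sum\lfloor r/2\rfloor$ processors, where the sum runs over the ranks of its heads. A task is solvable at constant width exactly when its lookups can be scheduled on these processors. Otherwise polynomial width is necessary. To our knowledge, this is the first exact characterization of the ranks needed by a multi-layer softmax Transformer. (See Sections 3 and 4.)

2. **The exchange rate between rank and width.** Overloading the layers by a factor $\lambda$ costs width $L^{1-1/\lambda-o(1)}$, and this is tight for integer $\lambda$. A narrower model explains a vanishing fraction of the variance of the target. (See Section 4.)

3. **Comparison of rank schedules.** We decide when one schedule can replace another on all lookup tasks. At equal depth, capacity removed from one layer cannot be recovered by adding any fixed amount to the others. A growing schedule is necessary for some tasks and a shrinking one for others, even on identical inputs. (See Section 5.)

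Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

## 2 Rank Allocations and Lookup Tasks

We consider a univariate series $x_1,\dots,x_L$ with one token per observation. We call $X=(x_1,\dots,x_{L-1})$ the *history* and $z=x_L$ the *current observation*.

**The model.** A *rank allocation* specifies a depth $D$, at least one head in each layer, and a rank $r_{\ell,h}\ge0$ for head $h$ of layer $\ell$. Its *capacities* are

$$s_\ell=\sum_h\lfloor r_{\ell,h}/2\rfloor,\qquad S=s_1+\dots+s_D .$$

A *forecaster* of width $d$ starts from an arbitrary embedding $\mathbf z_0=\boldsymbol\phi(z)\in\mathbb R^d$. A head of rank $r$ in layer $\ell$ returns

$$\frac{\sum_{t\le L}\exp(\mathbf q^\top\mathbf k_t+\beta_t)\,\mathbf v_t}{\sum_{t\le L}\exp(\mathbf q^\top\mathbf k_t+\beta_t)},\qquad \mathbf q,\mathbf k_t\in\mathbb R^r,\quad \mathbf v_t\in\mathbb R^d. \tag{1}$$

The vectors $\mathbf q,\mathbf k_L,\mathbf v_L$ are functions of $\mathbf z_{\ell-1}$, and the $\beta_t$ are fixed position biases. The cached keys and values, those with $t<L$, are **arbitrary functions of the whole history**. The term $t=L$ may be omitted, as in cross-attention. The next state $\mathbf z_\ell$ is a function of $\mathbf z_{\ell-1}$ and the outputs of the heads. The forecast $\hat y$ is the first coordinate of $\mathbf z_D$.

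The forecaster has *scale* $p\ge1$ if:

- all entries of queries, keys, and values are at most $2^p$ in absolute value, and $|\beta_t|\le p$;
- the maps producing $\mathbf q,\mathbf k_L,\mathbf v_L$, and $\mathbf z_\ell$ for $\ell\ge1$ are $2^p$-Lipschitz in the maximum norm.

This model covers decoder-only Transformers and the decoders of encoder–decoder models, with residual connections, stabilized normalization, and feed-forward blocks of any size. In a standard head, $r$ is the rank of $\mathbf W_Q^\top\mathbf W_K$. The value matrices may have full rank.

**The tasks.** Let $P$ be a partial order $\prec$ on $\{1,\dots,N\}$, labeled so that $w\prec u$ implies $w<u$. Each element is a lookup, and $w\prec u$ means that lookup $u$ depends on lookup $w$. Let $n$ be prime, $\mathbb F=\mathbb Z/n\mathbb Z$, $m=\lceil\log n\rceil$, and $L=Nn+1$.

An observation $x$ is an integer with $N(m+1)$ digits in base $n$. We group its digits as $b_u(x)\in\mathbb F$ and $c_u(x)\in\mathbb F^m$ for $1\le u\le N$, and write $\Sigma$ for the set of possible observations. The history consists of $N$ segments of length $n$, and $X_u[a]$ is the observation at offset $a\in\mathbb F$ in segment $u$. The addresses and the target are

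$$a_u=b_u(z)+\Big\langle c_u(z),\sum_{w\prec u}c_u\big(X_w[a_w]\big)\Big\rangle\in\mathbb F,\qquad y=\frac1n\Big(\sum_{u=1}^N b_1\big(X_u[a_u]\big)\bmod n\Big). \tag{2}$$

If no two lookups are comparable, the current observation names $N$ lags and the target combines the values found there. In general, a lag also depends on the results of earlier lookups. The inner product makes this dependence vary with $z$, so it cannot be resolved in advance.

For lower bounds, the observations are independent and uniform on $\Sigma$. The constant forecast $1/2$ then has mean squared error $1/12+o(1)$. Throughout, $P$ and the allocation are fixed while $n\to\infty$, and $C$ denotes constants that depend only on them.

## 3 From Low-rank Heads to Short Messages

A head of rank $2s$ can read any $s$ positions $t_1,\dots,t_s$. Indeed, the polynomial $-\prod_i(t-t_i)^2$ peaks exactly there and, apart from its constant term, is linear in the key $(t,\dots,t^{2s})$. This is the cyclic-polytope construction of Sanford et al. (2023).

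For hard attention the converse is plausible. The maximizers of a query form a face of the convex hull of the keys, and there are only $O(L^{\lfloor r/2\rfloor})$ faces. Soft attention is harder to limit, because it has a continuum of patterns and every key contributes to the output. The next theorem shows that the same exponent still governs it (see Appendix B for the proof).

**Theorem 1.** *Fix $r\ge0$. Let $\Lambda\ge2$, $0<\varepsilon<1/2$, and $\mathbf k_1,\dots,\mathbf k_T\in[-\Lambda,\Lambda]^r$. For every integer $2\le\sigma\le T$, there is a nonempty set $R$ of at most $\sigma$ indices with the following properties, where $C$ depends only on $r$.*

1. ***(There are few kinds of queries.)*** *The keys indexed by $R$, together with $\Lambda$ and $\varepsilon$, determine a partition of $[-\Lambda,\Lambda]^r$ into at most $C\sigma^{\lfloor r/2\rfloor}$ cells and a map $\mathbf f:[-\Lambda,\Lambda]^r\to\mathbb R^J$. Here $J\le C\log^{2r+2}(\Lambda/\varepsilon)$ and $\|\mathbf f(\mathbf q)\|_1\le J$.*

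2. ***(Each kind singles out few keys.)*** *For every cell $\Delta$, there are a set $E_\Delta$ of at most $C(T/\sigma)\log\sigma$ indices and vectors $\mathbf g_{\Delta,t}\in[0,1]^J$ such that, with $\mu(\mathbf q)=\max_{t\in R}\mathbf q^\top\mathbf k_t$,*

$$\big|\exp(\mathbf q^\top\mathbf k_t-\mu(\mathbf q))-\mathbf f(\mathbf q)^\top\mathbf g_{\Delta,t}\big|\le\varepsilon\qquad\text{for all }\mathbf q\in\Delta,\ t\notin E_\Delta .$$

Within a cell, all keys outside $E_\Delta$ can therefore be replaced by one short summary. This turns a forecaster into a conversation between Alice, who holds $z$, and Bob, who holds $X$.

**Corollary 1.** *For every forecaster of width $d$ and scale $p$, and every integer $2\le\sigma<L$, there is a deterministic protocol of the following form.*

- *In round $0$, Bob sends at most $\sigma(p+\log L)^C$ bits.*
- *In round $\ell=1,\dots,D$, Alice sends one of at most $C\sigma^{s_\ell}$ messages. Bob replies with at most $d(L/\sigma)(p+\log L)^C$ bits.*
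- *Alice then outputs $\tilde y$ with $|\tilde y-\hat y|\le1/L$.*

The length of Alice's messages depends on neither the width nor the scale. This is what makes an exact threshold possible.

## 4 The Half-rank Law for Deep Transformers

A *timetable* is a map $\tau:P\to\{1,\dots,D\}$ with $\tau_w<\tau_u$ whenever $w\prec u$. It *fits* the capacities if it assigns at most $s_\ell$ lookups to each layer $\ell$.

To measure how badly an allocation falls short, we associate with a timetable the quantities

$$\rho_u=1+\max_{w\prec u}\tau_w,\qquad U_{ij}(\tau)=\{u:\ \rho_u\ge i,\ \tau_u\le j\}, \tag{3}$$

where an empty maximum is $0$. Lookup $u$ becomes available in layer $\rho_u$ and is due in layer $\tau_u$. Thus $U_{ij}$ is the work confined to layers $i,\dots,j$. The *load* is

$$\lambda=\min_{\tau}\ \max_{1\le i\le j\le D}\ \frac{|U_{ij}(\tau)|}{s_i+\dots+s_j}. \tag{4}$$

We read $0/0$ as $0$ and any other division by zero as $\infty$. If there is no timetable, then $\lambda=\infty$. By Lemma 2 in Appendix C, $\lambda\le1$ holds exactly when some timetable fits.

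**Theorem 2 (Half-rank law).** *Fix a partial order $P$ and a rank allocation, and let $\lambda$ be the load.*

1. ***(A timetable gives constant width.)*** *If $\lambda\le1$, a decoder-only softmax Transformer with this allocation and width $O(1)$ computes $y$ on every input. Its scale, and the sizes of its ReLU embedding and feed-forward networks, are polylogarithmic in $n$.*

2. ***(Overload forces polynomial width.)*** *If $\lambda>1$, then for every $\delta>0$, all forecasters with this allocation, scale $p=n^{o(1)}$, and width $d\le n^{1-1/\lambda-\delta}$ satisfy*

$$\mathbb E(\hat y-y)^2\ge\tfrac1{12}-o(1).$$

3. ***(The exponent is sharp at integer loads.)*** *If $\lambda>1$, a forecaster with this allocation, polylogarithmic scale, and width $O(n^{1-1/\lceil\lambda\rceil})$ computes $y$ on every input. For $\lambda=\infty$, the width is $O(n)$.*

The second statement is the main one (see Appendix C for the proof). It assumes nothing about how the model organizes its computation. Its heads may attend diffusely, and its cached values may be arbitrary encodings of the history. The proof nevertheless extracts a timetable from any accurate model, by recording the round in which each required observation is revealed to Alice. The construction in the third statement uses the freedom to preprocess the history, while the one in the first does not.

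Two hypotheses cannot be dropped.

- **Some bound on the scale is needed.** Give offset $a$ of segment $u$ a logit proportional to $2a_ua-a^2$. This uses rank $N+1$ and peaks at $a_u$ within each segment. The masses of the segments can differ exponentially, but a feed-forward map with no Lipschitz bound could renormalize each one and recover $N$ independent lookups.
- **The history must not attend to the current observation.** Otherwise a uniform head can broadcast $z$, and each position can test whether it is addressed. Each further uniform head then delivers all available lookups. Bidirectional encoders therefore solve these tasks with rank $0$.

## 5 Using the Law: How to Allocate Ranks?

We say that a task *needs width $n^\alpha$* if the conclusion of Theorem 2(2) holds for all widths $d\le n^{\alpha-\delta}$, for every $\delta>0$. The corollaries below are proved in Appendix D.

**Independent lookups.** When no lookup depends on another, only the total capacity matters for constant width.

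**Corollary 2.** *Let $P$ consist of $N\ge2$ incomparable lookups. The task is solvable at constant width if $S\ge N$, and needs width $n^{1-S/N}$ otherwise. For a model with a single head, the following widths are both needed and, up to a constant factor, sufficient.*

| Rank of the head | $0$ or $1$ | $2$ or $3$ | $2N-1$ | $\ge 2N$ |
|---|---|---|---|---|
| Width | $n$ | $n^{1-1/N}$ | $n^{1/N}$ | $1$ |

Removing one unit of rank can thus change the required width from constant to polynomial. Splitting a rank budget into heads of rank $2$ loses no capacity, while splitting it into heads of rank $1$ loses all of it.

**Comparing schedules.** For positive integers $s'=(s'_1,\dots,s'_E)$, let $P_{s'}$ have $E$ levels of sizes $s'_1,\dots,s'_E$, with every lookup depending on all lookups in earlier levels. Capacities $s'$ solve this task at constant width.

**Corollary 3.** *Let $s=(s_1,\dots,s_D)$ be the capacities of an allocation.*

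1. ***(Replacement.)*** *Capacities $s$ solve at constant width every lookup task that $s'$ solves at constant width if and only if the $D$ layers can be divided into $E$ consecutive intervals whose total capacities are at least $s'_1,\dots,s'_E$, in this order.*

2. ***(No layer can cover for another.)*** *If $D=E$ and $s_\ell<s'_\ell$ for some $\ell$, then $P_{s'}$ needs width $n^{1-s_\ell/s'_\ell}$, whatever the other ranks are. If $D<E$, it needs width $n$.*

3. ***(Flat schedules.)*** *The schedule with $2E$ layers, each of capacity $\lceil(s'_1+\dots+s'_E)/E\rceil$, can replace $s'$.*

For example, halving the capacity of one layer raises the width required for $P_{s'}$ from $O(1)$ to $n^{1/2\pm o(1)}$.

Corollary 3 also clarifies the role of the flow-of-ranks in design. Every increasing capacity profile is required, layer by layer, by some task on a univariate series. The reversed profile is required by another task with exactly the same input distribution. Hence no statistic of the input series alone determines the right schedule. If the dependencies of the task are unknown, a flat schedule at twice the depth is a safe choice.

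## 6 Conclusion

For lookup tasks, allocating attention rank in a causal Transformer is a scheduling problem in which a rank-$r$ head supplies $\lfloor r/2\rfloor$ processors. Missing rank can be replaced by width only at a polynomial cost.

The results concern representation rather than training. The tasks are synthetic, and the depth, head counts, and ranks stay fixed as the context grows. For non-integer loads, the width exponent is only located between $1-1/\lambda$ and $1-1/\lceil\lambda\rceil$. Corollary 2 shows that the lower end can be attained.

## Appendix A Related Work

### A.1 Rank in Attention

Bhojanapalli et al. (2020) showed that small heads cannot realize all attention patterns. Sanford et al. (2023) introduced sparse averaging, which is close to our task with independent lookups. They proved one-layer lower bounds, and our upper bounds adapt their construction. Amsel et al. (2024) proved strong one-layer separations between ranks and conjectured that depth does not remove the need for rank on long contexts. Our task differs from theirs, so we do not claim their conjecture.

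### A.2 Lower Bounds for Deep Transformers

Chen et al. (2024) showed that a $D$-layer decoder fails at a query-dependent composition task when the product of head count, head dimension, and precision is at most $L^{2^{-4D}}$. We borrow their idea of making every step depend on the query. Their bound does not separate rank from width or distinguish among layers. Ours does both and has much larger exponents, while theirs allows the ranks and head counts to grow with $L$.

### A.3 Techniques

Gupta et al. (2025) and Huang and Chen (2026) compute softmax attention quickly in fixed dimension, the latter within the best known bounds for maximum inner product search. Theorem 1 is in the same spirit, and we regard it as a tool rather than a main contribution. It combines Clarkson's (1988) sampling with Rokhlin's (1988) approximation of Laplace transforms.

The lower bound uses asymmetric communication (Miltersen et al., 1998). Lemma 3 is a form of the density-restoring partition of Göös et al. (2016, 2017). Related decompositions are used by Coretti et al. (2018) and, for pointer chasing, by Mao et al. (2025). The collision estimate in Lemma 4 follows the proof of the leftover hash lemma (Impagliazzo et al., 1989). Corollary 3(3) is Brent's (1974) scheduling argument.

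## Appendix B Proof of Theorem 1 and Corollary 1

The idea is to write $\mu(\mathbf q)-\mathbf q^\top\mathbf k_t$ as a short sum of products of nonnegative numbers. The exponential of minus such a product has a short expansion at every temperature.

**Lemma 1.** *Let $\Lambda\ge2$ and $0<\varepsilon<1/2$. There are $J_0\le C\log^2(\Lambda/\varepsilon)$ nodes $\theta_\nu\ge0$ and functions $f_\nu$ such that, for all $\theta,\alpha\in[0,\Lambda]$,*

$$\sum_\nu|f_\nu(\theta)|\le J_0,\qquad \Big|e^{-\theta\alpha}-\sum_\nu f_\nu(\theta)e^{-\theta_\nu\alpha}\Big|\le\varepsilon .$$

*Proof.* For $\theta\le\varepsilon/\Lambda$, use the node $0$ with weight $1$. Cover the remaining range by $O(\log(\Lambda/\varepsilon))$ intervals $[\Theta,2\Theta]$. On each, substitute $\theta=\Theta(3+x)/2$ with $x\in[-1,1]$.

The Bernstein ellipse of parameter $4$ lies in $\operatorname{Re}x\ge-17/8$, so $|e^{-\theta\alpha}|\le1$ there for every $\alpha\ge0$. The Chebyshev interpolant of degree $g$ therefore has error at most $\frac43 4^{-g}$, and its Lebesgue constant is at most $g+1$ (Trefethen, 2019, Theorems 8.2 and 15.2). Take $g=\lceil\log_2(1/\varepsilon)\rceil$. Let the $f_\nu$ be the Lagrange polynomials, each restricted to its own half-open interval. ∎

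*Proof of Theorem 1.* **The sample.** Put $\mathbf y_t=(-\mathbf k_t,1)\in\mathbb R^{r+1}$. The sets $\{t:\mathbf w^\top\mathbf y_t<0\}$, for $\mathbf w\in\mathbb R^{r+1}$, form a family of VC dimension at most $r+1$. By the ε-net theorem (Haussler and Welzl, 1987), some nonempty $R$ with $|R|\le\sigma$ meets every member that has more than $C(T/\sigma)\log\sigma$ elements. Define the cone

$$\mathcal K=\{\mathbf w:\ \mathbf w^\top\mathbf y_t\ge0\text{ for all }t\in R\}.$$

**The cells.** A bounded polytope defined by $f$ inequalities in dimension $r$ is a union of $O(f^{\lfloor r/2\rfloor})$ possibly degenerate simplices. For a simple polytope, there are $O(f^{\lfloor r/2\rfloor})$ vertices by the upper bound theorem (McMullen, 1970), and the barycentric subdivision has $r!$ simplices per vertex. For a general one, relax the inequalities by small generic amounts, and pass to a subsequence along which the simplices converge as the relaxation vanishes.

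Apply this fact to the intersection of $\mathcal K$ with each of the $2^{r+1}$ facets of the $\ell^1$ unit ball. We obtain at most $C\sigma^{\lfloor r/2\rfloor}$ simplices, chosen and ordered by a fixed rule from the sampled keys. Since $(\mathbf q,\mu(\mathbf q))\in\mathcal K$, one of them has vertices $\mathbf w_0,\dots,\mathbf w_r$ with

$$(\mathbf q,\mu(\mathbf q))=\sum_{i=0}^r\theta_i\mathbf w_i,\qquad\theta_i\ge0.$$

Assign $\mathbf q$ to the first such simplex, and fix such coefficients. This defines the cells. The vertices lie in one orthant and have unit $\ell^1$ norm, so $\sum_i\theta_i=\|(\mathbf q,\mu(\mathbf q))\|_1\le2r\Lambda^2$.

**The expansion.** Put $\alpha_{it}=\mathbf w_i^\top\mathbf y_t$, so that $|\alpha_{it}|\le\Lambda$. Let $E_\Delta$ consist of the $t$ with $\alpha_{it}<0$ for some $i$. Each set $\{t:\alpha_{it}<0\}$ misses $R$ because $\mathbf w_i\in\mathcal K$. This gives the bound on $|E_\Delta|$. For $t\notin E_\Delta$,

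$$\exp(\mathbf q^\top\mathbf k_t-\mu(\mathbf q))=\prod_{i=0}^re^{-\theta_i\alpha_{it}},$$

and every factor lies in $[0,1]$. Apply Lemma 1 to each factor, with range $2(r+1)\Lambda^2$ and error $\varepsilon/(2r+2)$. The product then has error at most $e^{\varepsilon/2}-1\le\varepsilon$. Expanding it gives $J=J_0^{r+1}$ terms. The entries of $\mathbf f$ are products of the weights from Lemma 1, and those of $\mathbf g_{\Delta,t}$ are products of exponentials in $[0,1]$. ∎

*Proof of Corollary 1.* Put $\Lambda=2^p$. Clip the maps producing $\mathbf q,\mathbf k_L,\mathbf v_L$ to $[-\Lambda,\Lambda]$, which affects neither the forecast nor the Lipschitz bounds. Bob rounds his keys and values toward zero to multiples of a small $\varepsilon$. He applies Theorem 1 to the rounded keys of each head and sends all sampled keys in round $0$.

In round $\ell$, Alice computes her queries from her approximation of $\mathbf z_{\ell-1}$ and names their cells. There are at most $C\sigma^{s_\ell}$ possibilities. For each head, Bob returns $(t,\mathbf k_t,\mathbf v_t)$ for $t\in E_\Delta$, together with the $J\times(d+1)$ matrix

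$$\sum_{t<L,\ t\notin E_\Delta}e^{\beta_t}\,\mathbf g_{\Delta,t}\,[\mathbf v_t^\top,\ 1],$$

rounded to multiples of $\varepsilon/J$. Alice multiplies it by $\mathbf f(\mathbf q)^\top$ and adds the terms for $E_\Delta$ and for her own position. For the rounded data, this gives the numerator and denominator of (1), scaled by $e^{-\mu(\mathbf q)}$, with entrywise error at most $(Le^p\Lambda+1)\varepsilon$.

The scaled denominator is at least $e^{-p}$, because a sampled key attains $\mu(\mathbf q)$. The entries of the quotient are at most $\Lambda$. Hence, for $\varepsilon$ as small as chosen below, Alice obtains the quotient with error $(2^pL)^C\varepsilon$. Moreover, (1) is $(4r\Lambda^2+1)$-Lipschitz in the query, keys, and values. The error $\epsilon_\ell$ in her state therefore satisfies

$$\epsilon_0=0,\qquad\epsilon_\ell\le A(\epsilon_{\ell-1}+\varepsilon),\qquad A=(2^pL)^C.$$

The choice $\varepsilon=(2A)^{-D}/L$ gives $\epsilon_D\le1/L$. Every transmitted number then has $O(p+\log L)$ bits, and $J\le(p+\log L)^C$. The message lengths follow. ∎

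## Appendix C Proof of Theorem 2

We first relate the load to timetables and give the constructions. We then prove the lower bound by analyzing the protocol of Corollary 1.

### C.1 Loads and Timetables

**Lemma 2.** *For a positive integer $\omega$, we have $\lambda\le\omega$ if and only if some timetable fits the capacities $\omega s_1,\dots,\omega s_D$.*

*Proof.* Every timetable has $\rho_u\le\tau_u$, so $U_{ij}(\tau)\subseteq\tau^{-1}(\{i,\dots,j\})$. A timetable that fits these capacities therefore gives $\lambda\le\omega$.

Conversely, let $\tau$ attain $\lambda\le\omega$, and give layer $\ell$ exactly $\omega s_\ell$ slots. For any set of lookups, the union of their windows $[\rho_u,\tau_u]$ splits into maximal intervals of layers, and each window lies in one of them. By (4), each interval has at least as many slots as the windows it contains. Hall's theorem assigns every $u$ its own slot in a layer $\tau'_u\in[\rho_u,\tau_u]$. If $w\prec u$, then $\tau'_w\le\tau_w<\rho_u\le\tau'_u$, so $\tau'$ is a timetable. ∎

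### C.2 The Upper Bounds

*Proof of statement 1.* Take a timetable that fits. Distribute the lookups of each layer so that a head of rank $r$ receives a set $A$ with $2|A|\le r$.

The embedding of position $t$ contains $x_t$, the powers $t,\dots,t^{2N}$, and $O(1)$ work registers. It also contains the value vector, which is $x_t\mathbf e_u\in\mathbb R^N$ if $t$ lies in segment $u$ and zero if $t=L$. Later layers write only to the work registers.

When layer $\ell$ begins, all predecessors of its lookups have been retrieved. The positions $t_u=(u-1)n+a_u+1$ of these lookups are therefore known at the last token. A head with $A\neq\emptyset$ uses the logits

$$-\Gamma\prod_{u\in A}(t-t_u)^2,\qquad\Gamma=\lceil\log(4NL|\Sigma|)\rceil .$$

Softmax ignores the constant term, so the key $(t,\dots,t^{2|A|})$ suffices. The logit is $0$ at each $t_u$ and at most $-\Gamma$ elsewhere. Hence $|A|$ times the output is within $1/4$ of $\sum_{u\in A}X_u[a_u]\mathbf e_u$ in every coordinate.

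The feed-forward block rounds and stores these integers. It then computes the next queries, or $y$ in the last layer. The embedding network computes the first queries. Each of these maps consists of bit extraction with a constant margin, followed by a Boolean circuit of polylogarithmic size. ReLU networks of polylogarithmic size and scale implement both steps exactly. ∎

*Proof of statement 3.* If $\lambda=\infty$, let one head attend uniformly to cached values that all equal the entire history. This uses width $O(n)$.

Otherwise put $\omega=\lceil\lambda\rceil$ and $g=\lfloor n^{1/\omega}\rfloor$. Cut every segment into $g$ blocks of length at most $\lceil n/g\rceil$. By Lemma 2, there is a timetable whose lookups in layer $\ell$ form at most $s_\ell$ groups, each of size at most $\omega$.

A group has at most $g^\omega\le n$ ways to choose one block from each member's segment. Store these combinations as the values at distinct positions of one member's segment, using separate coordinates for different groups. One position now serves a whole group, so the previous construction applies with width $O(n/g)$.

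In both cases, the update maps are prescribed, after rescaling, on $1/4$-neighborhoods of integer points, with values of size $2^{\operatorname{polylog}n}$. They are therefore $2^{\operatorname{polylog}n}$-Lipschitz there, and they extend coordinatewise to the whole space with the same constant. ∎

### C.3 Recording What Bob Reveals

Bob's messages need not consist of individual observations. The next lemma lets us treat them as if they did.

Index the history by $\Omega=\{1,\dots,N\}\times\mathbb F$. A nonempty set $\mathcal X\subseteq\Sigma^\Omega$ is *$(F,\kappa)$-dense* if the entries in $F$ are constant on $\mathcal X$ and a uniform $X\in\mathcal X$ satisfies

$$\Pr[X_I=\xi]\le(2^\kappa/|\Sigma|)^{|I|}\qquad\text{for all }I\subseteq\Omega\setminus F,\ \xi\in\Sigma^I .$$

The associated *free distribution* keeps the entries in $F$ and makes all others independent and uniform. If an event $\mathcal E$ is decided by adaptively reading at most $k$ entries, then summing over the leaves of its decision tree gives

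$$\Pr\nolimits_{\mathcal X}[\mathcal E]\le2^{\kappa k}\Pr\nolimits_{\rm free}[\mathcal E]. \tag{5}$$

**Lemma 3.** *Let $\mathcal X$ be $(F,\kappa)$-dense and let $0<\gamma<1$. Any partition of $\mathcal X$ into at most $2^B$ parts has a refinement in which every piece is $(F',\kappa+\gamma)$-dense for some $F'\supseteq F$. The pieces with $|F'\setminus F|>(B+\log_2(1/\gamma))/\gamma$ cover at most a fraction $\gamma$ of $\mathcal X$.*

*Proof.* Process each part as follows. Let $\mathcal Y$ be what remains of it. Choose an inclusion-maximal set $I\subseteq\Omega\setminus F$, possibly empty, such that some $\xi$ satisfies

$$\Pr\nolimits_{\mathcal Y}[X_I=\xi]\ge(2^{\kappa+\gamma}/|\Sigma|)^{|I|}.$$

Remove the piece $\{X\in\mathcal Y:X_I=\xi\}$, set $F'=F\cup I$, and repeat. Maximality of $I$ makes the piece $(F',\kappa+\gamma)$-dense.

The displayed probability is at most $(|\mathcal X|/|\mathcal Y|)(2^\kappa/|\Sigma|)^{|I|}$. Hence $2^{\gamma|I|}\le|\mathcal X|/|\mathcal Y|$, and the size bound holds as long as $|\mathcal Y|\ge\gamma2^{-B}|\mathcal X|$. The remainders below this threshold have total size at most $\gamma|\mathcal X|$. ∎

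Now assume the hypotheses of statement 2, and take $\delta<1-1/\lambda$ without loss of generality. Put $\sigma=\lfloor n^\theta\rfloor$, where the constant $\theta<1$ is close enough to $1$ that, for large $n$,

$$d\le\sigma^{1-1/\lambda-\delta/2}\qquad\text{and}\qquad\sigma^S=o(n^m). \tag{6}$$

The second condition holds because $m\to\infty$.

Run the protocol of Corollary 1, and set $\gamma=1/\log n$. Each message of Bob partitions the histories consistent with the transcript so far. Let him refine this partition by Lemma 3 and also announce the piece containing $X$. Alice ignores these announcements.

The refined protocol is still deterministic. Conditioned on any partial transcript, $(z,X)$ is therefore uniform on a product set $\mathcal Z\times\mathcal X$. After round $\ell$, the set $\mathcal X$ is $(F_\ell,(\ell+1)\gamma)$-dense, where $F_0\subseteq\dots\subseteq F_D$. The set $F_\ell$ is determined by $X$ and Alice's first $\ell$ messages. For $k\le2N$, the factor in (5) is $1+o(1)$.

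For a fixed history, the recursion (2) is triangular in the digits $b_u(z)$. Thus

$$z\mapsto(a_u,c_u(z))_{u\le N}\ \text{ is a bijection onto }(\mathbb F\times\mathbb F^m)^N. \tag{7}$$

Define the random times

$$\tau_u=\min\{\ell\ge0:\ (u,a_u)\in F_\ell\},$$

with $\tau_u=\infty$ if there is no such round, and define $\rho_u$ from them by (3). Put $\eta=\sigma^{-1/\lambda-\delta/4}$. Let $\mathcal G$ be the event that

$$|F_D\setminus F_0|\le\eta n,\qquad\text{and}\qquad\tau_u\ge1,\ \ c_u(z)\ne0\ \text{ for all }u.$$

We claim that $\Pr[\mathcal G]=1-o(1)$. By Corollary 1, Lemma 3, and (6), with probability $1-o(1)$ we have

$$|F_0|\le\sigma n^{o(1)}=o(n),\qquad |F_D\setminus F_0|\le n^{1+o(1)}d/\sigma\le\eta n.$$

The set $F_0$ depends only on $X$. By (7), the events $\tau_u=0$ and $c_u(z)=0$ then have probability $o(1)$, which proves the claim.

### C.4 No Interval of Layers Is Overloaded

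The next lemma enforces both the capacities and the order of the lookups. It rests on the fact that messages sent before a lookup becomes available do not help to locate it.

**Lemma 4.** *Let $1\le j\le D$ and $1\le i\le j+1$. Let $U$ be a nonempty set of lookups with $s_i+\dots+s_j\le|U|/\lambda$, where the sum is $0$ if $i=j+1$. Then*

$$\Pr[\rho_u\ge i\text{ and }\tau_u\le j\text{ for all }u\in U]=o(1).$$

*Proof.* If $i\ge2$, condition on the transcript up to and including Alice's message in round $i-1$. If $i=1$, do not condition. Write $a_U=(a_u)_{u\in U}$.

**Few address tuples can be served.** Given $X$, Alice has at most $C\sigma^{s_i+\dots+s_j}$ possible sequences of messages in rounds $i,\dots,j$, and each determines $F_j$. For every sequence with $|F_j\setminus F_0|\le\eta n$, take all $\alpha\in\mathbb F^U$ such that $(u,\alpha_u)\in F_j\setminus F_0$ for every $u\in U$. Let $\mathcal A(X)$ be the union of these sets. Then

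$$|\mathcal A(X)|\le C\sigma^{s_i+\dots+s_j}(\eta n)^{|U|}\le\zeta n^{|U|},\qquad\zeta=C\sigma^{-\delta/4}=o(1). \tag{8}$$

On $\mathcal G$, the event in the lemma implies $a_U\in\mathcal A(X)$. If $i=1$, then $a_U$ is uniform given $X$ by (7), and we are done.

**The actual addresses are spread out.** Let $i\ge2$, and let $\mathcal Z\times\mathcal X$ be the product set of the conditioning. The fixed set of $\mathcal X$ is $F=F_{i-2}$.

For each history, the possible sets $\mathcal Z$ partition $\Sigma$ into at most $C\sigma^S$ parts. By (6), outside an event of probability $C\sigma^Sn^{-m}=o(1)$ we have

$$|\mathcal Z|\ge n^{-m}|\Sigma|. \tag{9}$$

Fix a transcript satisfying (9). Call $u$ *blind* if $(w,a_w)\notin F$ for some $w\prec u$. This is equivalent to $\rho_u\ge i$. Let $\mathcal B$ be the set of pairs $(z,X)$ for which every $u\in U$ is blind and has $c_u(z)\ne0$. Draw $z,z'\in\mathcal Z$ and $X\in\mathcal X$ independently and uniformly, and let $a'$ be the addresses for $(z',X)$. We claim that

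$$\Pr[(z,X)\in\mathcal B,\ a_U=a'_U]\le(N+2)\,n^{-|U|}. \tag{10}$$

First consider the outcomes with $c_u(z')=c_u(z)$ for some $u\in U$. Fix $z$ and $X$. If $z'$ were uniform on $\Sigma$, then by (7) this coincidence and $a'_U=a_U$ would hold together with probability at most $Nn^{-m-|U|}$. By (9), these outcomes contribute at most $Nn^{-|U|}$.

Next fix $z,z'$ with $c_u(z)\notin\{0,c_u(z')\}$ for every $u\in U$. The event in (10) is decided by reading at most $2N$ entries of $X$. By (5), we may pass to the free distribution at the cost of a factor at most $2$.

Expose the digit blocks $c_1,c_2,\dots,c_N$ of all history entries, in this order. Before block $c_u$ is exposed, all $a_w,a'_w$ with $w<u$ are known, and so is whether $u$ is blind. Suppose that $u\in U$ is blind, with witness $w$. The vector $c_u(X_w[a_w])$ is uniform and independent of all other digits. By (2), $a_u-a'_u$ is an affine function of this vector, with linear part

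$$c_u(z)\ \text{ if }a'_w\ne a_w,\qquad c_u(z)-c_u(z')\ \text{ if }a'_w=a_w .$$

Both vectors are nonzero and $\mathbb F$ is a field, so $a_u=a'_u$ has conditional probability $1/n$. Multiplying over $u\in U$ bounds the free probability by $n^{-|U|}$. This proves (10).

**Combining the estimates.** Put $\nu_X(\alpha)=\Pr_{z\in\mathcal Z}[(z,X)\in\mathcal B,\ a_U=\alpha]$. The left side of (10) is at least $\mathbb E_X\sum_\alpha\nu_X(\alpha)^2$. By (8) and the Cauchy–Schwarz inequality,

$$\Pr[(z,X)\in\mathcal B,\ a_U\in\mathcal A(X)]=\mathbb E_X\sum_{\alpha\in\mathcal A(X)}\nu_X(\alpha)\le\sqrt{(N+2)\zeta}=o(1).$$

Averaging over transcripts and adding the failure probabilities of $\mathcal G$ and (9) completes the proof. ∎

### C.5 The Lower Bound

*Proof of statement 2.* Lemma 4 concerns a bounded number of triples $(U,i,j)$. With probability $1-o(1)$, the event $\mathcal G$ holds and none of the events in Lemma 4 occurs. We show that some $\tau_u$ is then infinite.

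Suppose instead that $1\le\tau_u\le D$ for every $u$. If $w\prec u$ and $\tau_u\le\tau_w$, then the event of Lemma 4 occurs with $U=\{u\}$, $j=\tau_w$, and $i=j+1$. Hence $\tau$ is a timetable. By (4), there are $i\le j$ such that $U=U_{ij}(\tau)$ is nonempty and $s_i+\dots+s_j\le|U|/\lambda$. The event of Lemma 4 occurs for this triple, which is a contradiction.

Thus the event $\mathcal M$ that some $(u,a_u)$ lies outside $F_D$ has probability $1-o(1)$.

Condition on $z$ and the complete transcript, which fixes Alice's output $\tilde y$. For each $v\in\{0,1/n,\dots,(n-1)/n\}$, the event $\mathcal M\cap\{y=v\}$ is decided by reading $N$ entries. Its free probability is at most $1/n$. Indeed, the addresses use only the $c$-digits of the history, and on $\mathcal M$ the sum defining $y$ contains an independent uniform $b_1$-digit. By (5), its conditional probability is at most $(1+o(1))/n$.

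Since $|\hat y-\tilde y|\le1/n$, it follows that $\Pr[|\hat y-y|\le x]\le2x+o(1)$, uniformly for $0\le x\le1/2$. Therefore

$$\mathbb E(\hat y-y)^2\ge\int_0^{1/2}2x(1-2x)\,dx-o(1)=\frac1{12}-o(1).\qquad∎$$

**Remark.** The choice of $m$ entered only through (6). For $m=1$, observations have $O(\log n)$ bits, and the same proof applies with $\theta=1/(S+2)$ and $d\le\sigma^{1-1/\lambda-\delta/2}$. The threshold $\lambda=1$ between constant and polynomial width is unchanged.

## Appendix D Proof of Corollaries 2 and 3

Both proofs compute a load and apply Theorem 2. Only the head of rank $2N-1$ needs a further construction.

*Proof of Corollary 2.* Every timetable has $U_{1D}=P$. For the timetable $\tau\equiv D$, all other sets $U_{ij}$ are empty. Hence $\lambda=N/S$. Theorem 2 gives every claim except that width $O(n^{1/N})$ suffices at rank $2N-1$.

For this, put $g=\lfloor n^{1/N}/N\rfloor$ and $G=Ng$, so that $G^N\le n$. Cut each segment into $g^{N-1}$ blocks of length $O(n^{1/N})$. Write offsets below $G^N$ with $N$ digits in base $G$. In segment $u$, let the value at an offset hold the block named by its digits other than the $u$th, whenever these digits are all below $g$. All other values are zero, and different segments use separate coordinates.

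Given the $N$ wanted blocks, choose offsets $\bar a_1,\dots,\bar a_N$ that hold them. The $u$th digit of $\bar a_u$ is free. Choose it so that the $u$th digits of all $N$ offsets sum to $G-1$. Then $\sum_u\bar a_u=G^N-1$, so $\bar a_N$ is a fixed affine function of the other offsets.

Give offset $a$ of segment $u$ the logit

$$\Gamma\big(\bar a_1^2-(a-\bar a_u)^2\big)=\Gamma\big(-a^2+2a\bar a_u-(\bar a_u^2-\bar a_1^2)\big),$$

and give the current token the logit $-\Gamma$, with $\Gamma$ as in Appendix C.2. These logits are linear in the query

$$\big(1,\ \bar a_1,\dots,\bar a_{N-1},\ \bar a_2^2-\bar a_1^2,\dots,\bar a_N^2-\bar a_1^2\big)\in\mathbb R^{2N-1}.$$

The $N$ wanted positions share the maximum, and every other logit is smaller by at least $\Gamma$. Rounding recovers the blocks, and hence $y$. ∎

*Proof of Corollary 3.* (1) Suppose that the intervals exist, and take a timetable that fits $s'$. The lookups in its $e$th layer are incomparable, so they can be distributed freely over the $e$th interval. The result fits $s$.

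Conversely, if $s$ solves $P_{s'}$ at constant width, then Theorem 2 and Lemma 2 give a timetable for $P_{s'}$ that fits $s$. In it, each level ends before the next begins. Cutting the layers between consecutive levels gives the required intervals.

(2) If $D<E$, then $P_{s'}$ has no timetable and $\lambda=\infty$. If $D=E$, its only timetable puts level $\ell$ in layer $\ell$. Therefore

$$\lambda=\max_{i\le j}\frac{s'_i+\dots+s'_j}{s_i+\dots+s_j}=\max_\ell\frac{s'_\ell}{s_\ell},$$

and Theorem 2 applies.

(3) Let $\bar s=\lceil(s'_1+\dots+s'_E)/E\rceil$, and give the $e$th interval $\lceil s'_e/\bar s\rceil$ layers. This uses at most $E+\sum_es'_e/\bar s\le2E$ layers. Add any remaining layers to the last interval and apply statement 1. ∎
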